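# Learning under Stationary Gaussian Concept Drift: the Exact Regret Rate and a Tuning-Free Algorithm That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner facing concept drift has to forget, and how it should forget depends on a drift and a noise that it does not know. Huynh, Ng and Ariyapala (2018) proposed to adjust the decaying rate of Follow the Regularized Leader automatically, and left the analysis under drift open. We solve the underlying problem for stationary Gaussian drift in unconstrained online convex optimization. The losses may be adversarial, but cannot foresee the random shocks that move the concept. First, we give an exact formula for the best possible long-run regret per round, in terms of the spectral structure of the drift and the second moment of the gradients. Second, we give one polynomial-time algorithm that attains this rate, leading constant included, given only the horizon and a bound on the gradients. Its guarantee also covers non-Gaussian linear drift with martingale shocks. At every finite horizon it is within $\sqrt d$ and logarithmic factors of the worst-case regret of a learner that knows the Gaussian law. Finally, we show that the tuning-free guarantee cannot be extended to random walks.

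*Keywords:* Concept Drift, Decaying Rate, Dynamic Regret, Minimax Rate, Follow the Regularized Leader

## 1. Introduction

Models for spam, fraud and intrusion detection lose accuracy as the concept behind the data moves. The usual remedy is to discount old information. Strong discounting makes the learner follow noise, and weak discounting makes it lag behind the concept.

Tan et al. (2016) added a hand-tuned exponential decay to Follow the Regularized Leader (FTRL). Huynh et al. (2018) argued that the right decaying rate depends on the drifting speed and the noise level. Their algorithm, FTRL-ADP, adjusts the rate with a schedule and a drift detector. Its analysis concerns a fixed comparator, and they list better forgetting mechanisms and convergence under drift as future work.

Two questions lie behind this programme. What is the least regret that any learner can achieve under a given drift and noise? Can one learner achieve it without tuning?

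Existing dynamic regret bounds do not settle either question. Suppose a scalar Gaussian concept has unit variance and correlation $\gamma^\tau$ at lag $\tau$, with $\gamma$ close to one, and the gradients are bounded by one. Path-length bounds give order $(1-\gamma)^{1/4}$ per round. We show that the true minimax rate is $(1+o(1))\sqrt{1-\gamma^2}$. Moreover, *any* bound that depends only on the comparator sequence overshoots by a factor of order at least $\ln\frac1{1-\gamma}$ when evaluated on this drift (Section 5.1).

We answer both questions for every stationary Gaussian drift and for convex losses that cannot foresee its shocks. Our algorithm is called FTRL with Adaptive Decaying Spectrum (FTRL-ADS). The contributions are as follows.

- **An exact rate, attained without tuning** (Theorem 2). We give a formula $\rho(G)$ for the optimal regret per round when the gradients have second moment $G$. FTRL-ADS attains it for bounded gradients, knowing neither the drift nor $G$. For slow drift, the formula also gives the minimax constant for Lipschitz losses in every norm.
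- **The optimal way to forget** (Theorem 3). When shocks fade along a positive definite curve, the formula has a closed form. For nonsingular covariances, the only optimal time-invariant linear rule forgets gradients along that same curve.
- **Finite-horizon guarantees** (Theorems 1 and 4). These are a spectral regret bound for arbitrary comparator sequences, and near-optimality that is uniform over centered stationary Gaussian drifts.
- **A limit to automatic tuning** (Theorem 6). For a random walk, not knowing the direction of the drift can cost a factor $\sqrt d/\pi$.

Section 2 reviews related work and Section 3 gives the setting. Section 4 presents the algorithm and the main theorems. Section 5 works out examples, including logistic regression, and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

### 2.1. Online Learning

Zinkevich (2003) bounded regret against a moving comparator by its path length. Zhang et al. (2018) obtained the optimal order without tuning, and Jacobsen and Cutkosky (2022) treated unbounded domains. Recent work sharpens such bounds for curved losses (Li et al., 2026) and tunes the discount of FTRL with an ensemble (Xie et al., 2026).

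The closest results replace path length by a norm on the whole comparator sequence. Zhang et al. (2023) use dictionaries such as wavelets. Jacobsen and Orabona (2024) and Jacobsen et al. (2025) use a matrix or kernel chosen in advance, and identify its trade-off with the gradient variance. Theorem 1 optimizes this trade-off over frequencies and directions with leading constant $1+\varepsilon$. To our knowledge, neither the exact rate for a general stationary Gaussian drift nor a tuning-free algorithm attaining it was known.

Our algorithm uses three known devices. These are the duality between reward and regret (McMahan & Orabona, 2014), adding the predictions of several learners (Cutkosky, 2019), and matrix exponential potentials (Tsuda et al., 2005; Foster et al., 2018).

### 2.2. Concept Drift Adaptation

Active methods reset the learner when a detector fires (Gama et al., 2004), while passive methods forget continuously. Tuning a learner from correlations among its own errors goes back to Mehra (1970) and Sutton (1992), and we use the same signal. Learning the parameters of a Kalman filter has been studied by Kozdoba et al. (2019), Tsiamis and Pappas (2020), and de Vilmarest and Wintenberger (2021). These three works assume linear observations and stochastic noise, whereas we allow adversarial convex losses.

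The step-size equation $KGK=Q$ in Theorem 3 is familiar from the tracking of slow random walks (Benveniste et al., 1990). Its scalar form also appears in Kyle's (1985) model of insider trading. Our lower bounds borrow from Kyle and from De Meyer (2010) the idea of an informed opponent whose actions look like noise. The couplings involved are causal in the sense of Backhoff et al. (2017). Without causality, they reduce to the Gaussian coupling of Gray et al. (1975). The duality we use is a matrix form of the classical one for Hardy spaces (Duren, 1970, Chapter 8).

## 3. Problem Setting

In round $t=1,\dots,T$, the learner chooses $w_t\in\mathbb R^d$. A convex loss $l_t$ is then revealed, with a subgradient $g_t$ at $w_t$. We refine the setting of Huynh et al. (2018) in three ways.

**1st refinement: a moving comparator.** The learner is compared with an unobserved concept $u_t\in\mathbb R^d$:

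$$
\mathrm{Regret}_T(u)=\sum_{t=1}^T\big(l_t(w_t)-l_t(u_t)\big)\ \le\ \mathrm{Lin}_T(u):=\sum_{t=1}^T g_t^\top(w_t-u_t). \tag{1}
$$

**2nd refinement: a stationary drift.** We call a process $v$ weakly stationary if $\mathbb E v_sv_t^\top=\int e^{i(s-t)\omega}\mu(d\omega)$ for a finite positive semidefinite matrix measure $\mu$, its spectral measure. The concept is

$$
u_t=p_t+\sum_{\tau\ge0}H_\tau\xi_{t-\tau},\qquad \sum_{\tau\ge0}\|H_\tau\|_F^2<\infty. \tag{2}
$$

The *shocks* $\xi_t\in\mathbb R^k$ are martingale differences for a filtration $(\mathcal F_t)_{t\in\mathbb Z}$, with $\mathbb E\xi_t\xi_t^\top=I$. The *foreseeable part* $p$ is weakly stationary and uncorrelated with the shocks, and its whole path is measurable with respect to every $\mathcal F_t$. Let $S(\omega)$ be the density of the absolutely continuous part of its spectral measure. Constant and periodic components contribute nothing to $S$. Write $H(\omega)=\sum_\tau H_\tau e^{-i\tau\omega}$.

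The drift is *Gaussian* if the shocks are independent standard normal vectors and $p$ is an independent stationary Gaussian process. By the Wold decomposition, every stationary Gaussian process has this form.

Equation 2 also includes abrupt drift. Suppose that in each round, with probability $1-\gamma$, the concept is redrawn from a fixed distribution with covariance $\Sigma$. Then $H_\tau=\gamma^\tau((1-\gamma^2)\Sigma)^{1/2}$.

**3rd refinement: non-anticipating losses.** We require $w_t$ to be $\mathcal F_{t-1}$-measurable and $l_t,g_t$ to be $\mathcal F_t$-measurable. The losses may depend arbitrarily on the learner, on $p$, and on all shocks so far. Only future shocks are hidden from them. Predictions are assumed square integrable. We measure the noise level by

$$
G_T=\frac1T\sum_{t=1}^T\mathbb E\,g_tg_t^\top .
$$

**Notation.** Integrals with respect to $d\omega$ or $d\theta$ are averages over $[0,2\pi)$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_*$ for the sum of singular values. For positive semidefinite Hermitian matrices $G$ and $C$, let

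$$
\phi(G,C)=\operatorname{tr}\big(G^{1/2}CG^{1/2}\big)^{1/2}=\inf_{K\succ0}\tfrac12\big[\operatorname{tr}(KG)+\operatorname{tr}(K^{-1}C)\big].
$$

The second equality is standard (Bhatia et al., 2019). The function $\phi$ is continuous, jointly concave and monotone in each argument. It satisfies $\phi(G,AA^*)=\|G^{1/2}A\|_*$ and $\phi(G,C)^2\le\operatorname{tr}G\operatorname{tr}C$. Since $2|a^*b|\le a^*Ka+b^*K^{-1}b$, we also have

$$
\Big|\sum_t a_t^*b_t\Big|\le\phi\Big(\sum_t a_ta_t^*,\sum_t b_tb_t^*\Big), \tag{3}
$$

and the same holds with expectations in place of sums.

## 4. Methodology

### 4.1. Adaptive Decaying Spectrum

FTRL with linearized losses, decaying rate $z$ and regularizer $\frac12w^\top K^{-1}w$ predicts $-K\sum_{s<t}z^{t-s}g_s$. We add up such predictions over many rates and learn a step-size matrix $K$ for each. The rates are complex, so that the learner can follow oscillations.

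Fix a power of two $M$ with $2\le M\le T$, and $\varepsilon\in[1/T,1]$. For each $m\in\{2,4,\dots,M\}$, place $\lceil\pi m/\varepsilon\rceil$ equally spaced points on the circle $|z|=1-1/m$, and set $\eta_z=1/(8\sqrt{mT})$ for these points. Let $\mathcal Z$ be the set of all points, $N=|\mathcal Z|\le8M/\varepsilon$, and $c=1/((d+1)N)$.

**Algorithm 1.** FTRL with Adaptive Decaying Spectrum

1. For each $z\in\mathcal Z$, initialize $a_z=0\in\mathbb C^d$, $Z_z=0\in\mathbb C^{d\times d}$ and $V_z=0$.
2. For $t=1,\dots,T$:
   - Set $K_z=2c\eta_z\,e^{-4\eta_z^2V_z}\big(e^{\eta_zZ_z}+e^{\eta_z\operatorname{tr}Z_z}I\big)$ for each $z$.
   - Predict $w_t=-\operatorname{Re}\sum_zK_za_z$ and receive $g_t$.
   - For each $z$, update $Z_z\leftarrow Z_z+g_ta_z^*+a_zg_t^\top$ and $V_z\leftarrow V_z+\|a_z\|^2$.
   - For each $z$, update $a_z\leftarrow z(a_z+g_t)$.

The step size of a rate grows in the directions where its discounted gradient sum has predicted the next gradient.

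For a real sequence $v_1,\dots,v_T$, extended by zeros, define

$$
f_t^v(z)=\sum_{s\le t}z^{t-s}v_s,\qquad \Pi_v(z)=(1-|z|^2)\sum_{t\ge1}f_t^v(z)f_t^v(z)^* .
$$

The matrix $\Pi_v(re^{i\omega})$ is the periodogram of $v$ at frequency $\omega$, smoothed over a band of width about $1-r$.

**Theorem 1.** *Suppose $\|g_t\|\le1$. For any sequence $u$, let $\Lambda=\ln\big((1+\sum_t\|u_t\|)/c\big)$. For every $m\in\{2,4,\dots,M\}$ and $r=1-1/m$, FTRL-ADS satisfies*

$$
\mathrm{Lin}_T(u)\le1+(1+\varepsilon)\int\phi\Big(\sum_tg_tg_t^\top+17\Lambda\sqrt{mT}\,I,\ \Pi_u(re^{i\omega})\Big)d\omega .
$$

The proof is in Appendix A. It makes no probabilistic assumption.

### 4.2. The Exact Regret Rate

A gradient is uncorrelated with future shocks. We may therefore add any linear combination of future shocks to $u_t$ without changing $\mathbb E\,\mathrm{Lin}_T$. This can make the comparator smoother, and so cheaper in Theorem 1. The best such completion gives

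$$
\rho(G)=\inf_F\int\phi\Big(G,\ S(\omega)+\big(H(\omega)+F(\omega)\big)\big(H(\omega)+F(\omega)\big)^*\Big)d\omega . \tag{4}
$$

The infimum is over finite sums $F(\omega)=\sum_{\tau<0}F_\tau e^{-i\tau\omega}$ with real $d\times k$ coefficients. The completion is used only in the analysis. Our main theorem says that no learner can improve on it.

**Theorem 2.** *Let the drift follow Equation 2.*

*(a) Run FTRL-ADS with $M\to\infty$ and $\varepsilon\to0$ as $T\to\infty$. For all non-anticipating convex losses with $\|g_t\|\le1$,*

$$
\limsup_{T\to\infty}\Big[\frac1T\,\mathbb E\,\mathrm{Regret}_T(u)-\rho(G_T)\Big]\le0 .
$$

*(b) Suppose the drift is Gaussian, and fix $G\succeq0$ and $\alpha\in(0,1)$. There are non-anticipating linear losses with bounded gradients and $G_T=G$ such that every learner, even one that knows the law of the drift, has*

$$
\mathbb E\,\mathrm{Regret}_T(u)\ge(1-\alpha)\rho(G)\,T\qquad\text{for all }T .
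$$

*(c) Let $\mathcal G$ be the unit ball of any norm, scaled to lie in the Euclidean unit ball. Let $\rho_{\mathcal G}$ be the maximum of $\rho$ over the convex hull of $\{gg^\top:g\in\mathcal G\}$, and let $\delta^2=\mathbb E\|\mathbb E[u_{t+1}-u_t\mid\mathcal F_t]\|^2$. For each $\alpha\in(0,1)$ there is a constant $C(\alpha,\mathcal G)$ with the following property. For every Gaussian drift, some non-anticipating linear losses with gradients in $\mathcal G$ force every learner to have*

$$
\mathbb E\,\mathrm{Regret}_T(u)\ge\big[(1-\alpha)\rho_{\mathcal G}-C(\alpha,\mathcal G)\,\delta\big]T\qquad\text{for all }T .
$$

The proof is in Appendix B. The gradient bound in part (b) depends on $\alpha$ and $G$. Part (a) holds for any known gradient bound after rescaling, so the two parts match.

Part (c) fixes the Lipschitz constraint instead. Together with part (a), it shows that the minimax rate is $(1-o(1))\rho_{\mathcal G}$ along any family of Gaussian drifts with $\delta/\rho_{\mathcal G}\to0$. This is what we mean by slow drift. In the example of Section 1, $\delta=1-\gamma$ and $\rho_{\mathcal G}=\sqrt{1-\gamma^2}$.

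Theorem 2 also settles when a learner can converge under drift. If $G\succ0$, then $\rho(G)=0$ exactly when $H=0$ and $S=0$, by Lemma 8 below. Under stationary Gaussian drift, vanishing average regret against all non-anticipating Lipschitz losses is therefore possible exactly when the spectral measure of the drift is singular.

### 4.3. Drifting Speed and Noise Level

Call the drift *relaxing* if $S=0$ and $H_\tau=\kappa_\tau Q^{1/2}$, where $\kappa_0=1$ and the sequence $(\kappa_{|\tau|})_{\tau\in\mathbb Z}$ is positive definite. The matrix $Q$ measures the drifting speed, and $\kappa$ describes how a shock fades. Examples include exponentials, damped cosines, their mixtures, and all square-summable convex decreasing curves.

**Theorem 3.** *For relaxing drift, $\rho(G)=\phi(G,Q)$.*

*Suppose further that $p=0$ and $G,Q\succ0$. Let $K\succ0$ solve $KGK=Q$, and consider rules $w_t=-\sum_{\tau=1}^{t-1}K_\tau g_{t-\tau}$ with fixed coefficients. Such a rule has $\limsup_T\mathbb E\,\mathrm{Regret}_T/T\le\phi(G,Q)$ for all non-anticipating convex losses with $G_T\preceq G$ if and only if*

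$$
K_\tau=\kappa_\tau K\qquad\text{for all }\tau\ge1 .
$$

The proof is in Appendix C. The drifting speed and the noise level determine the step size $K$, while the way shocks fade determines the shape of the forgetting curve. Within this class, exponential discounting of gradients is optimal only when shocks fade exponentially.

### 4.4. Finite Horizons

Theorem 2(a) fixes the drift and lets $T$ grow. The next result also covers drifts whose memory is as long as the horizon. Let $I_0,\dots,I_{T-1}$ partition the circle into arcs of length $2\pi/T$ centered at $\theta_j=2\pi j/T$. For a drift with spectral measure $\mu$, put

$$
\Psi_T=\sqrt T\sum_{j=0}^{T-1}\sqrt{\operatorname{tr}\mu(I_j)},\qquad \bar\Lambda=\ln\frac{1+T(\mathbb E\|u_1\|^2)^{1/2}}{c}.
$$

**Theorem 4.** *Let $M$ be the largest power of two not exceeding $T\ge2$. For every weakly stationary drift and all convex losses with $\|g_t\|\le1$, FTRL-ADS has*

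$$
\mathbb E\,\mathrm{Regret}_T(u)\le1+45\sqrt{\bar\Lambda}\,\Psi_T .
$$

*If the drift is centered and Gaussian, some non-anticipating linear losses with $\|g_t\|\le1$ force every learner to have*

$$
\mathbb E\,\mathrm{Regret}_T(u)\ge\frac{\Psi_T}{2\sqrt d\,(1+\lceil\log_2T\rceil)} .
$$

The proof is in Appendix D.

### 4.5. Space and Time Complexity

FTRL-ADS stores $O(Nd^2)$ numbers and takes $O(Nd^3)$ operations per round, counting a Hermitian matrix exponential as $O(d^3)$. The parameters $M$ and $\varepsilon$ set a computing budget and are not fitted to the drift. Theorem 2(a) allows $N$ to grow arbitrarily slowly with $T$. Taking $M$ as in Theorem 4 and $\varepsilon=1/\log_2T$ gives Theorems 1, 2(a) and 4 together, with $N=O(T\log T)$.

## 5. Case Studies

### 5.1. Scalar Drifts

Let $d=k=1$, $G=1$ and $S=0$. Lemma 8 says that $\rho$ is the maximum of $\sum_\tau H_\tau B_\tau$ over real power series $\sum_\tau B_\tau z^\tau$ bounded by one on the unit disc. Classical function theory then gives exact rates. Table 1 lists some of them, together with one drift that is entirely foreseeable.

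| Drift | Description | $\rho$ | Reason |
|---|---|---|---|
| Periodic | $H=0$, $S=0$ | $0$ | Equation 4 |
| Fading or oscillating | $H_\tau=\sqrt q\,\gamma^\tau\cos(\omega_0\tau)$ | $\sqrt q$ | Theorem 3 |
| Smooth | $H_\tau=\tau\gamma^{\tau-1}$ | $1/(1-\gamma^2)$ | Schwarz–Pick lemma |
| Temporary | $H_\tau=1$ for $\tau\le n$, then $0$ | $\sum_{j=0}^n\binom{2j}{j}^216^{-j}$ | Landau (1913) |
| Fading but foreseeable | $H=0$, $S=q/\lvert1-\gamma e^{i\omega}\rvert^2$ | $\int\sqrt S\,d\omega\sim\frac{\sqrt q}{\pi}\ln\frac1{1-\gamma}$ as $\gamma\to1$ | Equation 4 |

*Table 1: Exact regret per round for five drifts, with $0<\gamma<1$.*

With $\omega_0=0$, the second and last rows describe the same Gaussian process. They differ only in what the losses may know. A regret bound $\mathcal B(u)$ that holds for all comparators and all losses with $|g_t|\le1$ must also hold in the last row. The proof of Theorem 2(b), with sign gradients, then gives

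$$
\mathbb E\,\mathcal B(u)\ge\sqrt{2/\pi}\;T\int\sqrt S\,d\omega .
$$

This is the logarithmic overshoot stated in Section 1. It is a statement about bounds evaluated at $u$, and not about the actual regret of earlier algorithms.

### 5.2. Logistic Regression

Huynh et al. (2018) use the logistic loss, with features $x_t$ and labels $y_t\in\{0,1\}$.

**Corollary 5.** *Let the drift be relaxing with $\operatorname{tr}Q=q$, and let the examples be non-anticipating with $\|x_t\|\le1$. Run as in Theorem 2(a), FTRL-ADS has*

$$
\limsup_{T\to\infty}\frac1T\,\mathbb E\,\mathrm{Regret}_T(u)\le\frac{\sqrt q}{2}.
$$

*If the drift is also Gaussian with $Q=(q/d)I$ and $d\ge2$, some such examples force every learner to have expected regret at least $\frac12\sqrt{q(1-2/d)}-q/8$ per round. This holds even if the learner sees $x_t$ before predicting.*

The proof is in Appendix E. The constant $1/2$ is therefore optimal as $q\to0$ and $d\to\infty$.

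### 5.3. Random Walks

A random walk is the limit in which shocks never fade. The formula survives, but tuning can no longer be eliminated.

**Theorem 6.** *Let $u_t=Q^{1/2}\sum_{s=1}^t\xi_s$.*

*(a) If $G,Q\succ0$ are known, the minimax expected regret over non-anticipating convex losses with $G_T\preceq G$ is exactly $T\phi(G,Q)$.*

*(b) Let the shocks be Gaussian and $Q=vv^\top$, with $v\in\{\pm d^{-1/2}\}^d$. For every learner that does not know $v$, there are a $v$ and non-anticipating linear losses with $\|g_t\|=1$ such that, as $T\to\infty$,*

$$
\mathbb E\,\mathrm{Regret}_T(u)\ge(1-o(1))\frac{T}{\pi},\qquad \phi(G_T,Q)\le\frac{1+o(1)}{\sqrt d}.
$$

*On these losses, a learner that knows $v$ has expected regret at most $(1+o(1))T/\sqrt d$.*

The proof is in Appendix F.

## 6. Conclusion and Future Work

For stationary Gaussian drift and non-anticipating convex losses, Equation 4 is the exact long-run price of drift. One algorithm pays no more than this price, given only the horizon and a gradient bound. In the worst case over such losses, detectors, ensembles and knowledge of the drift law cannot lower it.

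Two questions remain. For a particular non-Gaussian drift, Equation 4 is in general only an upper bound, and we do not know whether the exact rate can be attained efficiently. For curved losses, we have matched the constant only in the regime of Corollary 5, and a formula for every curvature is open.

## Appendix A. Proof of Theorem 1

Write $z^{[\tau]}=z^\tau$ for $\tau\ge0$ and $z^{[\tau]}=\bar z^{-\tau}$ for $\tau<0$. The Poisson kernel is

$$
P_z(\theta)=\frac{1-|z|^2}{|e^{i\theta}-z|^2}=\sum_{\tau\in\mathbb Z}z^{[\tau]}e^{-i\tau\theta}.
$$

With $\hat v(\theta)=\sum_tv_te^{-it\theta}$, summing a geometric series gives

$$
\Pi_v(z)=\sum_{s,t=1}^Tz^{[t-s]}v_sv_t^\top=\int P_z(\theta)\,\hat v(\theta)\hat v(\theta)^*\,d\theta . \tag{A.1}
$$

*Proof.* Let $\Omega=1-\sum_tg_t^\top w_t$, so that $\mathrm{Lin}_T(u)=1-\Omega-\sum_tg_t^\top u_t$. If $\Omega>1+\sum_t\|u_t\|$, then $\mathrm{Lin}_T(u)<0$ and we are done. Otherwise $\Omega\le ce^\Lambda$. Also $\Lambda\ge1$, because $N\ge7$. Hence Lemma 7 applies.

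Orthogonality of the functions $e^{is\omega}$ gives

$$
\sum_tg_t^\top u_t=(1-r^2)\int\sum_{t\ge1}f_t^g(re^{i\omega})^*f_t^u(re^{i\omega})\,d\omega .
$$

By Inequality 3, its absolute value is at most $\int\phi\big(\Pi_g(re^{i\omega}),\Pi_u(re^{i\omega})\big)d\omega$. Now use $\Omega>0$, the bound on $\Pi_g$ from Lemma 7, and the monotonicity of $\phi$. ∎

**Lemma 7.** *Suppose $\|g_t\|\le1$. Then $\Omega>0$. If $\Omega\le ce^\Lambda$ with $\Lambda\ge1$, then for every $m\in\{2,4,\dots,M\}$ and every $z$ with $|z|=1-1/m$,*

$$
\Pi_g(z)\preceq(1+\varepsilon)^2\Big(\sum_tg_tg_t^\top+\Delta I\Big),\qquad \operatorname{tr}\Pi_g(z)\le(1+\varepsilon)^2(T+\Delta),
$$

*where $\Delta=17\Lambda\sqrt{mT}$.*

*Proof.* First fix $z\in\mathcal Z$ and drop it from the notation. In round $t$ the algorithm uses $a_t=zf_{t-1}^g$, and $\|a_t\|\le m$. Let $X_t=g_ta_t^*+a_tg_t^\top$, and let $Z_t,V_t$ be the values after round $t$. Define

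$$
U_t=e^{-4\eta^2V_t}\big(\operatorname{tr}e^{\eta Z_t}+e^{\eta\operatorname{tr}Z_t}\big),\qquad U_0=d+1 .
$$

The eigenvalues and the trace of $\eta X_t$ have absolute value at most $2\eta\|a_t\|\le1/4$. Every such number $y$ satisfies

$$
e^{y-4\eta^2\|a_t\|^2}\le e^{y-y^2}\le1+y .
$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for Hermitian $A,B$. Therefore

$$
c(U_t-U_{t-1})\le c\eta\,e^{-4\eta^2V_{t-1}}\operatorname{tr}\big[(e^{\eta Z_{t-1}}+e^{\eta\operatorname{tr}Z_{t-1}}I)X_t\big]=\operatorname{Re}\,g_t^\top K_za_t .
$$

Summing over $t$ and $z$ gives $0<c\sum_zU_T(z)\le\Omega$.

If $\Omega\le ce^\Lambda$, then $U_T\le e^\Lambda$ for each $z\in\mathcal Z$. Put $D=\Lambda/\eta+4\eta V_T$. Then $Z_T\preceq DI$ and $\operatorname{tr}Z_T\le D$. By Equation A.1, $\Pi_g=\sum_tg_tg_t^\top+Z_T$. The definition of $\Pi_g$ gives

$$
V_T\le m\operatorname{tr}\Pi_g\le m(T+D).
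$$

Since $4\eta m\le1/2$, it follows that

$$
D\le2\Lambda/\eta+8\eta mT=(16\Lambda+1)\sqrt{mT}\le\Delta .
$$

This proves both bounds on $\mathcal Z$, without the factor $(1+\varepsilon)^2$.

Any other $z$ on the circle has a point $z'\in\mathcal Z$ on the same circle with $|z-z'|\le\varepsilon/m$. Since $|e^{i\theta}-z|\ge1/m$, we have $P_z\le(1+\varepsilon)^2P_{z'}$. Equation A.1 then gives $\Pi_g(z)\preceq(1+\varepsilon)^2\Pi_g(z')$. ∎

## Appendix B. Proof of Theorem 2

Let $A(\omega)=[S(\omega)^{1/2},\,H(\omega)]=\sum_{\tau\in\mathbb Z}A_\tau e^{-i\tau\omega}$. Its coefficients are real. Call a $d\times(d+k)$ matrix function $B(\omega)=\sum_\tau B_\tau e^{-i\tau\omega}$ *admissible* if:

- its coefficients are real;
- $\|B(\omega)\|\le1$ almost everywhere;
- the last $k$ columns of $B_\tau$ vanish for $\tau<0$.

Lemma 8 shows that

$$
\rho(G)=\max_{B\text{ admissible}}\sum_\tau\operatorname{tr}\big(B_\tau^\top G^{1/2}A_\tau\big). \tag{B.1}
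$$

In particular, $\rho$ is Lipschitz as a function of $G^{1/2}$, and hence continuous in $G$.

*Proof of (a).* By compactness, it suffices to consider a sequence of horizons along which $G_T\to G$. Fix $F$ and let

$$
v_t=u_t+\sum_{\tau<0}F_\tau\xi_{t-\tau}.
$$

Non-anticipation gives $\mathbb E\,\mathrm{Lin}_T(u)=\mathbb E\,\mathrm{Lin}_T(v)$. The process $v$ is weakly stationary. The absolutely continuous part of its spectral measure $\mu$ has density $S+(H+F)(H+F)^*$.

Fix $m$ and $r=1-1/m$. By Equation A.1, uniformly on $|z|=r$,

$$
\frac1T\,\mathbb E\,\Pi_v(z)=\sum_{|\tau|<T}\Big(1-\frac{|\tau|}T\Big)z^{[\tau]}\int e^{-i\tau\theta}\mu(d\theta)\ \longrightarrow\ P\mu(z):=\int P_z\,d\mu .
$$

Apply Theorem 1 to $v$. Jensen's inequality gives $\mathbb E\Lambda=O(\ln T)$. By the joint concavity and continuity of $\phi$,

$$
\limsup\frac1T\,\mathbb E\,\mathrm{Lin}_T(v)\le\int\phi\big(G,P\mu(re^{i\omega})\big)d\omega .
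$$

Now let $m\to\infty$. By Fatou's theorem on Poisson integrals, $P\mu(re^{i\omega})$ converges almost everywhere to the density of $\mu$. The integrands are bounded in $L^2$, because their squares integrate to at most $\operatorname{tr}G\cdot\mathbb E\|v_1\|^2$. The integrals therefore converge to the integral in Equation 4. Take the infimum over $F$ and use Inequality 1. ∎

*Proof of (b).* Write $p$ as the sum of two independent parts: $p^\circ$, which carries the mean and the singular spectrum, and a centered part with spectral density $S$. After enlarging the probability space, the second part is a two-sided moving average of independent standard normal vectors $\xi'_t$, with transfer function $S^{1/2}$. With $\chi_t=(\xi'_t,\xi_t)$,

$$
u_t=p_t^\circ+\sum_\tau A_\tau\chi_{t-\tau}.
$$

Let $B$ attain the maximum in Equation B.1. Let $\zeta$ be an independent centered stationary Gaussian process with spectral density $I-BB^*$, and set

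$$
e_t=\sum_\tau B_\tau\chi_{t-\tau}+\zeta_t .
$$

This Gaussian process has spectral density $I$, so the $e_t$ are independent standard normal vectors. Include $\xi'$, $\zeta$ and all auxiliary coins in every $\mathcal F_t$. They are independent of the shocks, and admissibility makes $e_t$ measurable with respect to $\mathcal F_t$. Put

$$
C_j=\mathbb E\,u_te_{t-j}^\top=\sum_\tau A_{\tau+j}B_\tau^\top,\qquad\text{so that}\quad\operatorname{tr}(G^{1/2}C_0)=\rho(G).
$$

Let $Y$ be standard normal, and let $\psi$ be a bounded odd function with $\mathbb E\psi(Y)^2=1$. Use the losses $l_t(w)=g_t^\top w$ with $g_t=-G^{1/2}\psi(e_t)$, where $\psi$ acts on each coordinate. The gradients are bounded, independent and centered, with second moment $G$. The learner sees only past losses, so $\mathbb E g_t^\top w_t=0$. Since $\mathbb E[u_t\mid e_t]=\mathbb Eu_t+C_0e_t$,

$$
-\mathbb E\,g_t^\top u_t=\mathbb E[Y\psi(Y)]\,\rho(G).
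$$

If $\psi$ is a rescaled truncation of the identity at a high enough level, the factor is at least $1-\alpha$. For $\psi=\operatorname{sign}$, it equals $\sqrt{2/\pi}$. ∎

*Proof of (c).* Each matrix in the convex hull is the second moment of a symmetric law on $\mathcal G$. Fix one such matrix $G_0\succ0$. For any $G'$ in the hull, the matrix $(1-\alpha/2)G'+(\alpha/2)G_0$ dominates $(1-\alpha/2)G''$ for all $G''$ near $G'$. By compactness, finitely many symmetric laws suffice to dominate the whole hull in this way, and they do not depend on the drift.

By Equation 4, $\rho$ is monotone and homogeneous of degree $1/2$. One of these laws, $\nu$, therefore has a second moment $G\succ0$ with $\rho(G)\ge(1-\alpha/2)\rho_{\mathcal G}$.

The central limit theorem holds in quadratic Wasserstein distance. Hence there is an $n$, common to the finitely many laws, for which independent $g_1,\dots,g_n\sim\nu$ can be coupled with $\bar e\sim N(0,I)$ so that

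$$
\mathbb E\Big\|n^{-1/2}G^{-1/2}\sum_{j=1}^ng_j+\bar e\Big\|^2\le\frac{\alpha^2}4 .
$$

Permute the $g_j$ uniformly at random. Then $\mathbb E g_j\bar e^\top=-n^{-1/2}G^{1/2}R$ for every $j$, where $\|R-I\|\le\alpha/2$.

Construct $e_t$ as in part (b) for this $G$, and divide time into blocks of length $n$. For each block, let $\bar e$ be $n^{-1/2}$ times the sum of $e_s$ over the preceding block. Draw the gradients of the block from their conditional law given $\bar e$, using fresh coins. The resulting linear losses are non-anticipating. Their gradients are independent with law $\nu$, so again $\mathbb E g_t^\top w_t=0$.

Given $\bar e$, the gradient $g_t$ is independent of $u_t$, and the pair $(u_t,\bar e)$ is jointly Gaussian. Hence

$$
-\mathbb E\,g_t^\top u_t=\frac1n\sum_s\operatorname{tr}\big(R^\top G^{1/2}C_{t-s}\big),
$$

where $s$ runs over the preceding block, so that $1\le t-s<2n$.

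For $j\ge0$, the functions $\pm(2/\alpha)e^{-ij\omega}(R-I)B$ are admissible. Equation B.1 gives

$$
\big|\operatorname{tr}\big((R-I)^\top G^{1/2}C_j\big)\big|\le\frac\alpha2\,\rho(G).
$$

Since $e_{t-j}$ is $\mathcal F_t$-measurable and $\operatorname{tr}G\le1$,

$$
\big|\operatorname{tr}\big(G^{1/2}(C_{j+1}-C_j)\big)\big|=\big|\mathbb E\,(G^{1/2}e_{t-j})^\top(u_{t+1}-u_t)\big|\le\delta .
$$

Each round thus contributes at least $(1-\alpha/2)\rho(G)-2n\delta\ge(1-\alpha)\rho_{\mathcal G}-2n\delta$. ∎

**Lemma 8.** *Equation B.1 holds, and the maximum is attained.*

*Proof.* Equation 4 says that $\rho(G)=\inf_F\int\|G^{1/2}A+[0,G^{1/2}F]\|_*\,d\omega$.

We may replace $G^{1/2}F$ by an arbitrary finite sum $F'$ over negative indices. Indeed, multiplying on the left by the projection onto the range of $G$ does not increase the norm. We may also allow complex coefficients. The map $F'(\omega)\mapsto\overline{F'(-\omega)}$ preserves the objective, and averaging with it makes the coefficients real.

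So $\rho(G)$ is the distance from $G^{1/2}A$ to the subspace $\{[0,F']\}$ in $L^1$ with the norm $\|\cdot\|_*$. The dual space is $L^\infty$ with the operator norm, under the pairing $\int\operatorname{tr}(B^*A)\,d\omega$. The annihilator of the subspace consists of the functions whose last $k$ columns have no coefficients of negative index.

By the Hahn–Banach theorem, the distance equals the maximum of $\operatorname{Re}\int\operatorname{tr}(B^*G^{1/2}A)\,d\omega$ over the unit ball of this annihilator. The same averaging gives a maximizer with real coefficients. Parseval's identity completes the proof. ∎

## Appendix C. Proof of Theorem 3

*Proof.* Taking $B$ constant in Equation B.1 gives $\rho(G)\ge\|G^{1/2}Q^{1/2}\|_*=\phi(G,Q)$.

For the reverse inequality, take $F_\tau=\kappa_{|\tau|}Q^{1/2}$ for $\tau<0$. Its finite truncations converge in $L^2$, so it may be used in Equation 4. Then $H+F=\hat\kappa(\omega)Q^{1/2}$, where $\hat\kappa\ge0$ by positive definiteness and $\int\hat\kappa\,d\omega=1$. Hence $\rho(G)\le\phi(G,Q)$.

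*Sufficiency.* Let $\boldsymbol\kappa=(\kappa_{|t-s|})_{s,t\le T}\succeq0$. Stack the vectors $g_t$ into $\mathbf g$ and the vectors $Q^{1/2}\xi_t$ into $\mathbf y$. For any $K\succ0$, the rule $K_\tau=\kappa_\tau K$ has

$$
\sum_tg_t^\top w_t=\frac12\sum_tg_t^\top Kg_t-\frac12\,\mathbf g^\top(\boldsymbol\kappa\otimes K)\mathbf g .
$$

For the comparator $v=(\boldsymbol\kappa\otimes I)\mathbf y$, we have

$$
-\mathbf g^\top v\le\tfrac12\,\mathbf g^\top(\boldsymbol\kappa\otimes K)\mathbf g+\tfrac12\,\mathbf y^\top(\boldsymbol\kappa\otimes K^{-1})\mathbf y .
$$

The shocks are uncorrelated, so

$$
\mathbb E\,\mathrm{Lin}_T(v)\le\frac T2\big[\operatorname{tr}(KG_T)+\operatorname{tr}(K^{-1}Q)\big]. \tag{C.1}
$$

The difference $u_t-v_t$ consists of future shocks and of shocks before round 1. The former are uncorrelated with $g_t$. The latter have second moment $\operatorname{tr}Q\sum_{\tau\ge t}\kappa_\tau^2\to0$, so they contribute $o(T)$ by the Cauchy–Schwarz inequality. When $KGK=Q$, both $\operatorname{tr}(KG)$ and $\operatorname{tr}(K^{-1}Q)$ equal $\phi(G,Q)$.

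*Necessity.* Let $b_t=K^{-1}Q^{1/2}\xi_t$. It has second moment $G$, and $u_t=\sum_\tau\kappa_\tau Kb_{t-\tau}$. Fix $j\ge1$ and a real matrix $W$, and choose $\beta\ge0$ with $WGW^\top\preceq\beta G$. For $\lambda\in\mathbb R$, use linear losses with

$$
g_t=-\frac{b_t+\lambda Wb_{t-j}}{\sqrt{1+\beta\lambda^2}} .
$$

They are non-anticipating and have $G_T\preceq G$. The gradients are correlated only at lag $j$. For $t>j$, the expected regret in round $t$ does not depend on $t$ and equals

$$
\phi(G,Q)+\lambda\operatorname{tr}\big(W^\top(\kappa_jK-K_j)G\big)+O(\lambda^2).
$$

Unless $K_j=\kappa_jK$, some $W$ and a small $\lambda$ make this exceed $\phi(G,Q)$. ∎

## Appendix D. Proof of Theorem 4

*Proof.* Let $\mu_j=\operatorname{tr}\mu(I_j)$. By the spectral representation, $u=\sum_ju^{(j)}$, where the complex processes $u^{(j)}$ are uncorrelated and $u^{(j)}$ has spectral measure $\mu$ restricted to $I_j$.

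*Upper bound.* Let $r=1-1/M$. As in Appendix A, there are two cases. Either $\mathrm{Lin}_T(u)<0$, or Lemma 7 gives $\operatorname{tr}\Pi_g(z)\le72\Lambda T$ on $|z|=r$.

Write $f_t=f_t^g(z)$. For any complex sequence $v$, summation by parts gives

$$
\sum_tg_t^\top v_t=f_T^\top v_T+\sum_{t<T}f_t^\top(v_t-zv_{t+1}).
$$

Also $\operatorname{tr}\Pi_g(z)=\|f_T\|^2+(1-r^2)\sum_{t<T}\|f_t\|^2$. By the Cauchy–Schwarz inequality,

$$
\Big|\sum_tg_t^\top v_t\Big|^2\le\operatorname{tr}\Pi_g(z)\Big(\|v_T\|^2+\frac1{1-r^2}\sum_{t<T}\|v_t-zv_{t+1}\|^2\Big).
$$

Take $v=u^{(j)}$ and $z=re^{-i\theta_j}$, and call the last factor $D_j$. On $I_j$ we have $|1-ze^{i\theta}|\le(2+\pi)/T$. Since $1/(1-r^2)\le T$,

$$
\mathbb ED_j\le\big(1+(2+\pi)^2\big)\mu_j\le28\mu_j .
$$

In both cases, $\mathrm{Lin}_T(u)\le1+\sum_j\sqrt{72\Lambda TD_j}$. Take expectations, apply the Cauchy–Schwarz inequality, and use $\mathbb E\Lambda\le\bar\Lambda$ and $72\cdot28<45^2$.

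*Lower bound.* Let $\mathbf u$ stack $u_1,\dots,u_T$, and let $\Gamma$ be its covariance. Define

$$
b_j=T^{-1/2}\sum_te^{-it\theta_j}u_t^{(j)},\qquad \sigma_j^2=\mathbb E\|b_j\|^2 .
$$

Since $|\sum_{t=1}^Te^{it\theta}|\ge2T/\pi$ for $|\theta|\le\pi/T$, we have $\sigma_j\ge(2/\pi)\sqrt{T\mu_j}$.

Let $\mathbf b$ stack the vectors $T^{-1/2}\sum_je^{it\theta_j}b_j/\sigma_j$, omitting terms with $\sigma_j=0$. The $b_j$ are uncorrelated and the Fourier vectors are orthonormal. Hence $\mathbb E\mathbf b\mathbf b^*\preceq I$ and $\mathbb E\mathbf b^*\mathbf u=\sum_j\sigma_j$. Inequality 3 gives

$$
\operatorname{tr}\Gamma^{1/2}\ge\frac2\pi\Psi_T .
$$

By Gram–Schmidt orthogonalization, $\mathbf u=L\boldsymbol\xi$ with $L$ lower triangular and $\boldsymbol\xi$ standard normal. The first $t$ blocks of $\boldsymbol\xi$ depend only on $u_1,\dots,u_t$ and independent coins. Choose an orthogonal $O$ with $\operatorname{tr}(O^\top L)=\|L\|_*=\operatorname{tr}\Gamma^{1/2}$.

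Let $B$ be the lower block-triangular part of $O$, with blocks of size $d$. Then $\|B\|\le\beta:=1+\lceil\log_2T\rceil$ (Kwapień & Pełczyński, 1970). To see this, split time dyadically. The diagonal blocks, and the lower-left blocks at each level, are submatrices of $O$ in disjoint rows and columns. Each of these $\beta$ groups has norm at most one.

With an independent standard normal $\boldsymbol\xi'$, set

$$
\mathbf e=B\boldsymbol\xi/\beta+(I-BB^\top/\beta^2)^{1/2}\boldsymbol\xi',\qquad g_t=-\operatorname{sign}(e_t)/\sqrt d .
$$

These gradients are non-anticipating, independent and centered. On the corresponding linear losses, every learner has expected regret

$$
\sqrt{\frac2{\pi d}}\,\frac{\operatorname{tr}(B^\top L)}\beta=\sqrt{\frac2{\pi d}}\,\frac{\operatorname{tr}\Gamma^{1/2}}\beta\ge\frac{\Psi_T}{2\beta\sqrt d}.\qquad∎
$$

## Appendix E. Proof of Corollary 5

*Proof.* Let $a\in(0,1)$ be the probability that the learner assigns to the wrong label in round $t$. Then $\|g_t\|\le a$ and $g_t^\top w_t=a\ln\frac a{1-a}$. The function

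$$
\frac14+\frac a2\ln\frac a{1-a}-a^2
$$

vanishes together with its derivative at $a=1/2$. Its second derivative is $\frac1{2a(1-a)^2}-2>0$, so it is nonnegative.

By Lemma 7, $\sum_tg_t^\top w_t<1$. It follows that $\operatorname{tr}G_T\le\frac14+\frac1{2T}$. Theorems 2(a) and 3, together with $\phi(G,Q)^2\le\operatorname{tr}G\operatorname{tr}Q$, give the upper bound.

For the lower bound, let $J_t$ project onto a subspace of dimension $d-1$ orthogonal to $\mathbb E[u_t\mid\mathcal F_{t-1}]$. Draw $y_t$ as an independent fair bit and set

$$
x_t=(2y_t-1)\frac{J_t\xi_t}{\|J_t\xi_t\|}.
$$

By symmetry, $y_t$ remains fair given the past and $x_t$. Every learner therefore has expected loss at least $\ln2$.

The concept has margin $s=\sqrt{q/d}\,\|J_t\xi_t\|$ and loss $\ln(1+e^{-s})\le\ln2-s/2+s^2/8$. The norm of a standard normal vector has variance at most one. Hence $\mathbb Es\ge\sqrt{q(d-2)/d}$, while $\mathbb Es^2\le q$. ∎

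## Appendix F. Proof of Theorem 6

*Proof of (a).* The derivation of Inequality C.1 holds with $\kappa\equiv1$. In this case $v_t=u_T$, so $u_t-v_t$ consists only of future shocks. This gives the upper bound.

For the lower bound, take linear losses with $g_t=-K^{-1}Q^{1/2}\xi_t$, where $KGK=Q$. Then $G_T=G$, $\mathbb Eg_t^\top w_t=0$ and $-\mathbb Eg_t^\top u_t=\phi(G,Q)$. ∎

*Proof of (b).* Here $u_t=vW_t$ for a standard scalar Gaussian walk $W$. Draw $v$ uniformly, and let $n\sim T/2$ be odd. Draw the gradients independently and uniformly from $\{\pm d^{-1/2}\}^d$. For each coordinate, reverse the signs of all of its last $n$ entries if necessary, so that their sum has the sign opposite to that coordinate of $u_{T-n}$. The resulting linear losses are non-anticipating.

The sign vector of $u_{T-n}$ is uniform and independent of the original draws. Averaged over $v$, the gradients are therefore still independent and uniform, and the learner has expected loss zero. If $R_n$ is a sum of $n$ independent fair signs, the expected regret averaged over $v$ is

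$$
\mathbb E|R_n|\cdot\mathbb E|W_{T-n}|=(1+o(1))\frac T\pi .
$$

Some $v$ attains at least this value.

For any fixed $v$, the matrix $\mathbb Eg_tg_t^\top$ has diagonal entries $1/d$. Its other entries have absolute value at most $(\mathbb E|R_n|/n)^2/d\le1/(dn)$. Hence

$$
\phi(G_T,Q)^2=v^\top G_Tv\le\frac1d+\frac1n .
$$

A learner that knows $v$ can play $w_t=-\sqrt d\,vv^\top\sum_{s<t}g_s$. Inequality C.1, applied along $v$ with $\kappa\equiv1$ and $K=\sqrt d$, bounds its expected regret by $T/\sqrt d+T\sqrt d/(2n)$. ∎
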